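\documentclass[10pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[a4paper,margin=3.3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{appxlem}{Lemma}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\Mn}{\mathcal{M}_n}
\newcommand{\T}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\begin{center}
{\Large\bf Estimating the out-of-sample error of block shrinkage estimators: a short proof}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\bigskip
\noindent{\Large\bf Abstract}
\medskip

For Gaussian linear regression with random design, \citet{LS18} proved that the conditional prediction error of a block James--Stein estimator can be estimated with small relative error, even if the number of regressors is proportional to the sample size. We give a short and self-contained proof of their theorem. The prediction error is written exactly in terms of two independent matrices of regression coefficients, and one elementary lemma is applied to each of them. The only tail bounds needed are those for a normal and for a central chi-square variable. The argument yields a single inequality that implies both bounds of the original theorem. It has smaller constants, a prefactor free of the dimension and a milder dependence on model complexity, and it holds for all shrinkage factors simultaneously. The guarantees for model selection and for prediction intervals improve accordingly.

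\bigskip
\noindent{\bf Keywords:} block shrinkage, conditional prediction error, multivariate $t$-distribution

\noindent{\bf AMS subject classifications:} 62J07, 62M20

\section{Introduction}

We are concerned with estimating how well a fitted regression model predicts new observations. The training sample is held fixed, the design is random and Gaussian, and the model may be misspecified and may have nearly as many parameters as there are observations. Its regressors come in two blocks, each of which is shrunk by its own data-dependent factor. The main theorem of \citet[Theorem~1]{LS18} gives two exponential bounds for the relative error of an explicit estimator of the prediction error. All their results on model selection and predictive inference are deduced from it. Our aim is a simple proof of that theorem.

For least squares, the exact distribution of the conditional prediction error is given by \citet{BF83}, and \citet{L08,L09} built a finite-sample theory of selection and inference on it. Shrinkage with a single block is treated by \citet{H13} and \citet{HL13}. Block shrinkage is closely tied to averaging nested least-squares fits; see \citet{P23} for this connection, and \citet{CJZ26} for high-dimensional limits of the out-of-sample risk of model averages.

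The only earlier proof of the theorem that we know is the original one. It splits the fluctuation of the true error into eleven terms and that of its estimator into six. These are controlled by bounds for extreme eigenvalues of Wishart matrices, for traces of their inverses, for Gaussian quadratic forms and for noncentral chi-square variables, and part of the work is repeated for the second bound. We avoid this expansion and all of these tools. The error in the first block is a linear function of one random matrix. Whatever the shrinkage factors are, this matrix acts only on a plane that is \emph{independent} of it. Hence it suffices to test the matrix on four vectors, each of which it maps to a scaled multivariate $t$-vector. The same lemma handles the second block. The estimator of the error turns out to be a linear combination of three central chi-square variables, and the two bounds of the theorem come from the two halves of one deterministic inequality.

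From \citet{LS18} we keep the representation \eqref{eq:average}, the centering quantity $r$ with its lower bound, and the idea of using nothing about the shrinkage factors except their range. The distributional facts we need are classical. They are credited where they appear and are proved here as well.

Section~\ref{sec:framework} sets up the notation and states the theorem. Its consequences for model selection and for prediction intervals are recorded in Sections~\ref{sec:selection} and~\ref{sec:inference}, and Section~\ref{sec:conclusion} concludes. The complete proof of the theorem is in Appendices~\ref{app:rep} and~\ref{app:proof}.

\section{Framework}\label{sec:framework}

The setting is that of \citet{LS18}. The response is
\begin{equation}\label{eq:overall}
y=\sum_{i\ge1}x_i\beta_i+u,
\end{equation}
where $x=(x_i)_{i\ge1}$ is a centered Gaussian sequence whose finite subvectors have positive definite covariance matrices, the series converges in $L^2$, and $u\sim N(0,\sigma^2)$, $\sigma^2>0$, is independent of $x$. The training sample $(Y,X)$ consists of $n$ independent copies of $(y,x)$, and $(y^{(0)},x^{(0)})$ is a further independent copy.

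A candidate model $m$ picks a subvector $x(m)$ of length $|m|<n$ and divides it into two blocks of sizes $|m_1|\ge3$ and $|m_2|\ge3$. Let $\Sigma(m)$ be the covariance matrix of $x(m)$, and let $X(m)=(X_1,X_2)$ be the corresponding $n\times|m|$ design matrix. By Gaussianity, there are $\theta=(\theta_1',\theta_2')'$ and $\sigma^2(m)\ge\sigma^2$ such that
\[
Y=X_1\theta_1+X_2\theta_2+w,\qquad w\sim N(0,\sigma^2(m)I_n)\text{ independent of }X(m).
\]
The signal-to-noise ratio of the model is $\mu(m)=\theta'\Sigma(m)\theta/\sigma^2(m)$. We disregard the null event on which $X(m)$ is rank deficient. Let $\hat\sigma^2(m)$ be the residual sum of squares from regressing $Y$ on $X(m)$, divided by $n-|m|$. Put $M_1=I_n-X_1(X_1'X_1)^{-1}X_1'$ and
\[
\hat\theta_1^*=(X_1'X_1)^{-1}X_1'Y,\qquad
\hat\theta_2=(X_2'M_1X_2)^{-1}X_2'M_1Y.
\]
For shrinkage factors $a=(a_1,a_2)\in[0,1]^2$, the block shrinkage estimator $\hat\theta^a$ has the blocks
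\begin{equation}\label{eq:estimator}
\hat\theta^a_1=(1-a_1)\hat\theta_1^*-(X_1'X_1)^{-1}X_1'X_2\hat\theta_2^a,\qquad
\hat\theta^a_2=(1-a_2)\hat\theta_2 .
\end{equation}
Given the training sample, the predictor $\hat y_a^{(0)}(m)=x^{(0)}(m)'\hat\theta^a$ has mean-squared error
\begin{equation}\label{eq:rho}
\rho_a^2(m)=\E\big[(\hat y_a^{(0)}(m)-y^{(0)})^2\,\big|\,Y,X\big]
=\sigma^2(m)+(\hat\theta^a-\theta)'\Sigma(m)(\hat\theta^a-\theta).
\end{equation}
Leeb and Senitschnig estimate it by
\begin{equation}\label{eq:rhohat}
\hat\rho_a^2(m)=w_1\hat\sigma^2(m)+w_2\frac{Y'(I_n-M_1)Y}{n}+w_3\frac{Y'M_1Y}{n-|m_1|},
\end{equation}
where, with $t_1=|m_1|/(n-|m_1|+1)$,
\begin{align*}
w_1&=\frac{(1-a_2)^2|m|}{n-|m|+1}+1-a_2^2-t_1(a_2-a_1)^2+t_1(a_2-a_1)(2-a_1-a_2),\\
w_2&=a_1^2,\qquad w_3=a_2^2-a_1^2\frac{|m_1|}{n}+t_1(a_2-a_1)^2 .
\end{align*}
The block James--Stein estimator with tuning constants $c_1,c_2\ge0$ uses the factors
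\[
a_1=\min\Big\{1,\frac{c_1|m_1|\hat\sigma^2(m)}{\|X_1\hat\theta_1^*\|^2}\Big\},\qquad
a_2=\min\Big\{1,\frac{c_2|m_2|\hat\sigma^2(m)}{\|M_1X_2\hat\theta_2\|^2}\Big\}.
\]
For this choice we omit the subscript $a$ and write $\hat y^{(0)}(m)$, $\rho^2(m)$ and $\hat\rho^2(m)$. We read $|\log z|$ as $\infty$ if $z\le0$.

\begin{theorem}\label{th:main}
Let $m$ be a candidate model and put $K(m)=\min\{n/|m_1|,\,1+\mu(m)\}$. For every $\eps>0$,
\begin{equation}\label{eq:main}
\P\bigg(\sup_{a\in[0,1]^2}\Big|\log\frac{\hat\rho_a^2(m)}{\rho_a^2(m)}\Big|\ge\eps\bigg)
\le54\exp\bigg(-n\Big(1-\frac{|m|}{n}\Big)^3\frac{\eps^2}{5000\,K(m)^2(1+\eps)^2}\bigg).
\end{equation}
In particular, $\P(|\log(\hat\rho^2(m)/\rho^2(m))|\ge\eps)$ is at most
\begin{equation}\label{eq:old1}
31|m|\exp\bigg(-n\Big(\frac{|m_1|}{n}\Big)^2\Big(1-\frac{|m|}{n}\Big)^5\frac{\eps^2}{14397(1+\eps)^2}\bigg),
\end{equation}
and it is also at most
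\begin{equation}\label{eq:old2}
31|m|\exp\bigg(-n\Big(1-\frac{|m|}{n}\Big)^5\frac{\eps^2}{28279(1+\mu(m))^2(1+\eps)^2}\bigg).
\end{equation}
\end{theorem}

The bounds \eqref{eq:old1} and \eqref{eq:old2} make up Theorem~1 of \citet{LS18}. The bound in \eqref{eq:main} is smaller than either: the factor $|m|$ in front is gone, the fifth power has become a third power, and the constant is reduced.

\section{Model selection}\label{sec:selection}

This section and the next carry \eqref{eq:main} through the arguments of \citet{L09} and \citet{LS18}. Let $\Mn$ be a finite non-empty family of candidate models, and let $\hat m_n^*$ and $m_n^*$ be measurable minimizers of $\hat\rho^2(m)$ and $\rho^2(m)$ over $\Mn$. With $s_n=\max_{m\in\Mn}|m|$ and $K_n=\max_{m\in\Mn}K(m)$, put
\[
p_n(\eps)=54\,|\Mn|\exp\bigg(-n\Big(1-\frac{s_n}{n}\Big)^3\frac{\eps^2}{5000\,K_n^2(1+\eps)^2}\bigg).
\]

\begin{cor}\label{cor:selection}
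Let $\eps>0$. Outside an event of probability at most $p_n(\eps)$,
\[
\max_{m\in\Mn}\Big|\log\frac{\hat\rho^2(m)}{\rho^2(m)}\Big|<\eps
\qquad\text{and}\qquad
0\le\log\frac{\rho^2(\hat m_n^*)}{\rho^2(m_n^*)}<2\eps .
\]
\end{cor}

Thus the selected model predicts almost as well as the best one whenever $p_n(\eps)$ is small. Replacing $K_n$ by its upper bound $n/\min_{m\in\Mn}|m_1|$ gives a statement that is uniform over all processes \eqref{eq:overall}. One may use $K_n\le\Var(y)/\sigma^2$ instead, since $1+\mu(m)=\Var(y)/\sigma^2(m)$. Because of the supremum in \eqref{eq:main}, the corollary also holds if both minimizations run over the pairs $(m,a)\in\Mn\times[0,1]^2$.

\section{Statistical inference}\label{sec:inference}

Given the training sample, $y^{(0)}-\hat y^{(0)}(m)$ has the law $\mathbb L(m)=N(0,\rho^2(m))$. When $\hat\rho^2(m)>0$, this law is estimated by $\widehat{\mathbb L}(m)=N(0,\hat\rho^2(m))$. For $\alpha\in(0,1)$, let $\mathcal I(m)$ be the interval with endpoints $\hat y^{(0)}(m)\pm\Phi^{-1}(1-\alpha/2)\hat\rho(m)$, where $\Phi$ is the standard normal distribution function.

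\begin{cor}\label{cor:inference}
Let $\eps>0$. Outside an event of probability at most $p_n(\eps)$, the total variation distance between $\mathbb L(m)$ and $\widehat{\mathbb L}(m)$ is less than $\eps/4$ for all $m\in\Mn$, and
\[
\Big|\P\big(y^{(0)}\in\mathcal I(\hat m_n^*)\,\big|\,Y,X\big)-(1-\alpha)\Big|<\frac\eps4,
\qquad
\Big|\log\frac{\hat\rho(\hat m_n^*)}{\rho(m_n^*)}\Big|<\frac\eps2 .
\]
\end{cor}

The first inequality in the display controls the conditional coverage of the selected interval. The second compares its length with that of the shortest interval one could form if all the $\rho^2(m)$ were known.

\section{Conclusion}\label{sec:conclusion}

The accuracy of $\hat\rho^2(m)$ can be established one block at a time. The two blocks contribute independent coefficient matrices, and each matrix has to be controlled only on a line or a plane. This is why no eigenvalue estimates are required, and why the dimension disappears from the prefactor. The size of the first block and the signal-to-noise ratio enter the bound through the single inequality \eqref{eq:bK} below.

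\appendix

\section{Technical details for representing $\rho^2(m)$ and $\hat\rho^2(m)$}\label{app:rep}

We fix $m$ and suppress it in the notation. Put $k=|m|$, $k_j=|m_j|$ and
\begin{equation}\label{eq:tau}
t_1=\frac{k_1}{n-k_1+1},\qquad t_2=\frac{k_2}{n-k+1},\qquad
\tau=(1+t_1)(1+t_2)=\frac{n+1}{n-k+1}.
\end{equation}
The vector $\hat\theta^{(0,0)}$ is the least-squares estimator of $\theta$, and \eqref{eq:estimator} gives
\begin{equation}\label{eq:average}
\hat\theta^a=(1-a_2)\hat\theta^{(0,0)}+(a_2-a_1)\binom{\hat\theta_1^*}{0}.
\end{equation}
So $\hat y_a^{(0)}$ is a linear combination of the least-squares predictors based on both blocks and on the first block. Now orthonormalize the entries of $x(m)$ in $L^2$ by the Gram--Schmidt process, starting with the first block. This preserves the span of the first block and the span of both blocks. It therefore changes neither of the two predictors, nor $M_1$, $\hat\sigma^2(m)$ or $\mu(m)$. Rescaling $y$ multiplies $\rho_a^2$ and $\hat\rho_a^2$ by the same constant and leaves $\mu(m)$ unchanged. Hence, in proving Theorem~\ref{th:main}, we may and do assume that
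\[
\Sigma(m)=I_k\qquad\text{and}\qquad\sigma^2(m)=1 .
\]
Then the matrix $(X_1,X_2,w)$ is \emph{standard Gaussian}, meaning that its entries are i.i.d.\ $N(0,1)$, and $\mu(m)=\mu_1+\mu_2$ with $\mu_j=\|\theta_j\|^2$.

For $d\ge p$, let $\T(d,p,q)$ be the law of $(V'V)^{-1}V'W$, where $V$ and $W$ are independent standard Gaussian matrices of sizes $d\times p$ and $d\times q$. That such regression coefficients are $t$-distributed is classical \citep{K61}. We need the following form of this fact; compare \citet[Theorem~1.3]{BF83}.

\begin{appxlem}\label{lem:t}
If $B\sim\T(d,p,q)$ and $v\in\R^q$ is a fixed unit vector, then $Bv$ is distributed as $g/\sqrt\xi$, where $g\sim N(0,I_p)$ and $\xi\sim\chi^2_{d-p+1}$ are independent.
\end{appxlem}

\begin{proof}
For an orthogonal matrix $O$, replacing $V$ by $VO$ preserves the law of $(V,W)$ and turns $Bv$ into $O'Bv$. Thus $Bv$ is spherically symmetric, as is $g/\sqrt\xi$, and it suffices to compare their norms. Given $V$, we have $Bv\sim N(0,(V'V)^{-1})$. So $\|Bv\|^2$ is distributed as $g'(V'V)^{-1}g$, with $g$ independent of $V$. Conditioning on $g$ and rotating it onto the first axis shows that this has the law of $\|g\|^2[(V'V)^{-1}]_{11}$. Finally, $1/[(V'V)^{-1}]_{11}$ is the squared distance of the first column of $V$ from the span of the other $p-1$ columns, which is $\chi^2_{d-p+1}$-distributed.
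\end{proof}

The next lemma expresses $\rho_a^2$ through
\[
B_1=(X_1'X_1)^{-1}X_1'(X_2,w)\qquad\text{and}\qquad B_2=\hat\theta_2-\theta_2 ,
\]
and $\hat\rho_a^2$ through the residual variances of the empty model, the first block and the whole model,
\[
\hat s_0^2=\frac{Y'Y}{n},\qquad \hat s_1^2=\frac{Y'M_1Y}{n-k_1},\qquad \hat s_2^2=\hat\sigma^2(m).
\]
These estimate $s_0^2=1+\mu_1+\mu_2$, $s_1^2=1+\mu_2$ and $s_2^2=1$. Part (i) is a version of the independence property of partitioned Wishart matrices \citep[Theorem~3.2.10]{M82}.

\begin{appxlem}\label{lem:rep}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=0.9cm]
\item $B_1$ and $B_2$ are independent, $B_1\sim\T(n,k_1,k_2+1)$ and $B_2\sim\T(n-k_1,k_2,1)$.
\item For all $a$,
\begin{equation}\label{eq:rep}
\rho_a^2=1+\|a_1\theta_1-B_1v_a\|^2+\|a_2\theta_2-(1-a_2)B_2\|^2,
\end{equation}
where
\[
v_a=(a_2-a_1)\binom{\theta_2}{1}+(1-a_2)\binom{-B_2}{1}\in\R^{k_2+1}.
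\]
\item For all $a$,
\begin{equation}\label{eq:rephat}
\hat\rho_a^2=C_0(\hat s_0^2-\hat s_1^2)+C_1(\hat s_1^2-\hat s_2^2)+C_2\hat s_2^2,
\end{equation}
where
\[
C_0=a_1^2,\quad C_1=a_2^2+t_1(a_2-a_1)^2,\quad C_2=1+t_1(1-a_1)^2+(1+t_1)t_2(1-a_2)^2 .
\]
\item For $j=0,1,2$, we have $\hat s_j^2/s_j^2\sim\chi^2_\nu/\nu$ with $\nu=n$, $n-k_1$ and $n-k$, respectively.
\end{enumerate}
\end{appxlem}

\begin{proof}
(i) Let $W=(X_2,w)$. Write $M_1=RR'$, where $R$ is a measurable function of $X_1$ with $n-k_1$ orthonormal columns. Given $X_1$, the matrix $R'W$ is standard Gaussian, and it is independent of $X_1'W$ because $R'X_1=0$. So $R'W$ is standard Gaussian and independent of $(X_1,X_1'W)$, and hence of $B_1$. The claim follows, since $B_2=(V'V)^{-1}V'z$ with $(V,z)=(R'X_2,R'w)=R'W$. The law of $B_1$ is as stated by definition.

(ii) We have $\hat\theta_1^*=\theta_1+B_1\binom{\theta_2}{1}$ and $\hat\theta_2^a=(1-a_2)(\theta_2+B_2)$. By \eqref{eq:estimator},
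\[
\hat\theta_1^a=(1-a_1)\theta_1+B_1\bigg[(1-a_1)\binom{\theta_2}{1}-(1-a_2)\binom{\theta_2+B_2}{0}\bigg]
=(1-a_1)\theta_1+B_1v_a .
\]
Now insert $\hat\theta_1^a$ and $\hat\theta_2^a$ into \eqref{eq:rho}.

(iii) By \eqref{eq:tau}, $k/(n-k+1)=t_1+(1+t_1)t_2$. Also, $(a_2-a_1)(2-a_1-a_2)=(1-a_1)^2-(1-a_2)^2$. The weights in \eqref{eq:rhohat} are therefore
\[
w_1=C_2-C_1,\qquad w_2=C_0,\qquad w_3=C_1-C_0k_1/n .
\]
It remains to substitute $Y'(I_n-M_1)Y/n=\hat s_0^2-(1-k_1/n)\hat s_1^2$.

(iv) In each case $\nu\hat s_j^2$ is the squared norm of an orthogonal projection of rank $\nu$ applied to an independent $N(0,s_j^2I_n)$ vector. The vectors are $Y$, $X_2\theta_2+w$ and $w$, respectively.
\end{proof}

\section{Proof of Theorem~\ref{th:main}}\label{app:proof}

Two lemmas precede the proof. The first is a standard Chernoff bound; see \citet{LM00} for a sharper version.

\begin{appxlem}\label{lem:tail}
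Let $0<\gamma\le1$, $\xi\sim\chi^2_j$ and $z\sim N(0,1)$. For every $N\ge j$, each of the events $\{|\xi-j|>\gamma N\}$ and $\{|z|>\gamma\sqrt N/2\}$ has probability at most $2e^{-N\gamma^2/8}$.
\end{appxlem}

\begin{proof}
For $|s|\le1/4$,
\[
\log\E e^{s(\xi-j)}=j\sum_{i\ge2}\frac{(2s)^i}{2i}\le\frac{js^2}{1-2|s|}\le2Ns^2 .
\]
Markov's inequality with $s=\pm\gamma/4$ gives the first bound. The second is the usual estimate $\P(|z|>c)\le2e^{-c^2/2}$.
\end{proof}

The second lemma says that, on a fixed plane, a coefficient matrix nearly multiplies squared lengths by a constant, and that its values are nearly orthogonal to a fixed direction. The polarization step in its proof is familiar from work on random projections \citep[e.g.,][]{AV06}.

\begin{appxlem}\label{lem:plane}
Let $B\sim\T(d,p,q)$, $\nu=d-p+1$, $t=p/\nu$ and $0<\gamma\le1/6$. Fix a vector $h_0\in\R^p$ and a subspace $F\subseteq\R^q$ of dimension one or two. With probability at least $1-24e^{-\nu\gamma^2/8}$,
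\[
\Big|\,\|h-Bv\|^2-\|h\|^2-t\|v\|^2\Big|\le6\gamma(1+t)\big(\|h\|^2+\|v\|^2\big)
\qquad\text{for all }h\in\R h_0,\ v\in F.
\]
\end{appxlem}

\begin{proof}
We may assume that $\|h_0\|=1$ (if $h_0=0$, replace it by any unit vector). Put $f(v)=\|Bv\|^2-t\|v\|^2$. For a fixed unit vector $v$, represent $Bv$ as $g/\sqrt\xi$ by Lemma~\ref{lem:t}. By Lemma~\ref{lem:tail}, with probability at least $1-6e^{-\nu\gamma^2/8}$,
\[
|\xi-\nu|\le\gamma\nu,\qquad\big|\|g\|^2-p\big|\le\gamma(\nu+p),\qquad|h_0'g|\le\gamma\sqrt\nu/2 .
\]
In that case $\xi\ge5\nu/6$, and so
\begin{equation}\label{eq:onevector}
|f(v)|=\frac{\big|(\|g\|^2-p)-t(\xi-\nu)\big|}{\xi}\le\frac65\gamma(1+2t)\le\frac52\gamma(1+t),
\qquad|h_0'Bv|\le\frac{\gamma}{\sqrt2}.
\end{equation}
Suppose that $F$ has an orthonormal basis $e_1,e_2$. With the probability stated in the lemma, \eqref{eq:onevector} holds for the four vectors $e_1$, $e_2$ and $e_\pm=(e_1\pm e_2)/\sqrt2$. For any $v=\lambda_1e_1+\lambda_2e_2$,
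\[
f(v)=\lambda_1^2f(e_1)+\lambda_2^2f(e_2)+\lambda_1\lambda_2\big(f(e_+)-f(e_-)\big).
\]
As $(|\lambda_1|+|\lambda_2|)^2\le2\|v\|^2$, we obtain $|f(v)|\le5\gamma(1+t)\|v\|^2$ and $|h_0'Bv|\le\gamma\|v\|$ on all of $F$. If $F$ is a line, these two bounds follow from \eqref{eq:onevector} for a single vector. The quantity to be bounded is $|f(v)-2h'Bv|$, and $2|h'Bv|\le2\gamma\|h\|\|v\|\le\gamma(\|h\|^2+\|v\|^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Put $K=K(m)$, $\eta=\eps/(1+\eps)$ and $\gamma=\eta/(25\tau K)$. Since $\tau,K\ge1$, we have $\gamma<1/25$.

\medskip\noindent\emph{The good event.}
We require the following three statements.
\begin{enumerate}[label=(\alph*),leftmargin=0.9cm,itemsep=0pt]
\item The conclusion of Lemma~\ref{lem:plane} holds for $B_1$, with $t=t_1$, $h_0=\theta_1$ and $F$ the span of $\binom{\theta_2}{1}$ and $\binom{-B_2}{1}$. This space contains $v_a$ for every $a$.
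\item The conclusion of Lemma~\ref{lem:plane} holds for $B_2$, with $t=t_2$, $h_0=\theta_2$ and $F=\R$.
\item $|\hat s_j^2-s_j^2|\le\gamma s_j^2$ for $j=0,1,2$.
\end{enumerate}
By Lemma~\ref{lem:rep}(i), we can apply Lemma~\ref{lem:plane} in (a) conditionally on $B_2$, and in (b) directly. For (c) we use Lemmas~\ref{lem:rep}(iv) and~\ref{lem:tail}. In every case $\nu\ge n-k$. So (a)--(c) hold together except with probability at most
\[
(24+24+6)\,e^{-(n-k)\gamma^2/8}=54\exp\Big(-\frac{(n-k)\eta^2}{5000\,\tau^2K^2}\Big).
\]
Because $1/\tau\ge1-k/n$, this is at most the right-hand side of \eqref{eq:main}. From here on we assume (a)--(c) and take an arbitrary $a\in[0,1]^2$. The rest of the argument is deterministic.

\medskip\noindent\emph{Center and scale.}
We compare both $\rho_a^2$ and $\hat\rho_a^2$ with the value $r$ obtained from \eqref{eq:rephat} on replacing each $\hat s_j^2$ by $s_j^2$, and we measure the errors on a scale $b$:
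\[
r=C_0\mu_1+C_1\mu_2+C_2,\qquad b=1+a_1^2\mu_1+a_2^2\mu_2+(a_2-a_1)^2\mu_2 .
\]
Since $C_2\ge1$, we have $r\ge1+a_1^2\mu_1+a_2^2\mu_2+t_1(a_2-a_1)^2\mu_2$. This gives $r\ge(k_1/n)b$, because $\min\{1,t_1\}\ge k_1/n$. It also gives $b\le r+\mu_2\le(1+\mu(m))r$. Hence
\begin{equation}\label{eq:bK}
1\le b\le Kr .
\end{equation}

\noindent\emph{The true error.}
The deviations controlled by (a) and (b) are
\begin{align*}
D_1&=\|a_1\theta_1-B_1v_a\|^2-a_1^2\mu_1-t_1\|v_a\|^2,\\
D_2(\lambda)&=\|\lambda\theta_2-(1-a_2)B_2\|^2-\lambda^2\mu_2-t_2(1-a_2)^2 .
\end{align*}
The definition of $v_a$ and \eqref{eq:rep} yield the identities
\begin{align}
\|v_a\|^2&=(1-a_1)^2+(a_2-a_1)^2\mu_2+t_2(1-a_2)^2+D_2(a_2-a_1),\label{eq:va}\\
\rho_a^2-r&=D_1+D_2(a_2)+t_1D_2(a_2-a_1).\label{eq:three}
\end{align}
By (b), both $|D_2(a_2)|$ and $|D_2(a_2-a_1)|$ are at most $6\gamma(1+t_2)b$. Then \eqref{eq:va} gives
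\[
a_1^2\mu_1+\|v_a\|^2\le b+t_2+6\gamma(1+t_2)b\le2(1+t_2)b,
\]
so that $|D_1|\le12\gamma\tau b$ by (a). From \eqref{eq:three} and \eqref{eq:bK} we conclude that
\begin{equation}\label{eq:err1}
|\rho_a^2-r|\le12\gamma\tau b+6\gamma(1+t_1)(1+t_2)b\le18\gamma\tau Kr=\tfrac{18}{25}\eta r .
\end{equation}

\noindent\emph{The estimated error.}
By \eqref{eq:rephat} and (c),
\[
|\hat\rho_a^2-r|\le\gamma\big[C_0(s_0^2+s_1^2)+C_1(s_1^2+s_2^2)+C_2s_2^2\big]
=\gamma\big[r+2a_1^2(1+\mu_2)+2C_1\big].
\]
Here $a_1^2(1+\mu_2)\le1+2a_2^2\mu_2+2(a_2-a_1)^2\mu_2\le2b$ and $C_1\le1+t_1\le\tau b$. Therefore
\begin{equation}\label{eq:err2}
|\hat\rho_a^2-r|\le\gamma(r+6\tau b)\le7\gamma\tau Kr=\tfrac{7}{25}\eta r .
\end{equation}

\noindent\emph{The ratio.}
By \eqref{eq:err1} and \eqref{eq:err2}, $\rho_a^2$ and $\hat\rho_a^2$ are positive. Since $(1-\delta)/(1+\delta')\ge1-\delta-\delta'$ for $\delta,\delta'\ge0$, both $\hat\rho_a^2/\rho_a^2$ and its reciprocal are at least $1-\eta=1/(1+\eps)$. Thus, on the good event,
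\[
\sup_{a\in[0,1]^2}\Big|\log\frac{\hat\rho_a^2}{\rho_a^2}\Big|\le\log(1+\eps)<\eps ,
\]
which proves \eqref{eq:main}.

The James--Stein factors lie in $[0,1]^2$, and $54\le31|m|$. So \eqref{eq:old1} follows from \eqref{eq:main} and $K\le n/|m_1|$, while \eqref{eq:old2} follows from \eqref{eq:main} and $K\le1+\mu(m)$.
\end{proof}

\section{Technical details for Section~\ref{sec:selection}}

\begin{proof}[Proof of Corollary~\ref{cor:selection}]
Summing \eqref{eq:main} over $\Mn$ gives the first inequality. Whenever it holds,
\[
\rho^2(m_n^*)\le\rho^2(\hat m_n^*)<e^{\eps}\hat\rho^2(\hat m_n^*)\le e^{\eps}\hat\rho^2(m_n^*)<e^{2\eps}\rho^2(m_n^*).\qedhere
\]
\end{proof}

\section{Technical details for Section~\ref{sec:inference}}

\begin{proof}[Proof of Corollary~\ref{cor:inference}]
We work outside the exceptional event of Corollary~\ref{cor:selection}. The likelihood ratio of two centered normal laws is monotone in the modulus of its argument, so their total variation distance is attained on an interval $[-c,c]$. Under $N(0,e^s)$ this interval has probability $2\Phi(z)-1$, where $z=ce^{-s/2}$. The derivative of this probability in $s$ has modulus $z\Phi'(z)\le(2\pi e)^{-1/2}<1/4$. This proves the total variation bound; compare \citet[Lemma~D.1]{L09}. The coverage bound follows, because $\mathcal I(m)-\hat y^{(0)}(m)$ has probability $1-\alpha$ under $\widehat{\mathbb L}(m)$. Finally, the chain of inequalities in the preceding proof shows that $e^{-\eps}<\hat\rho^2(\hat m_n^*)/\rho^2(m_n^*)<e^{\eps}$.
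\end{proof}

\end{document}
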